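# Lossless Differentially Private Online-to-Batch in Every Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

We turn the guarantee of any online linear learner, on any convex body and in any norm, into a private one-pass algorithm for stochastic convex optimization. The losses need only be Lipschitz. Regret $R(\cdot)$ yields suboptimality $R(T)/T+\tilde O\big(R(\tilde O(d/\rho^2))/T\big)$ under Rényi privacy with parameter $\rho$, and $R(T)/T+\tilde O(d/\epsilon T)$ under pure $\epsilon$-privacy. The regret enters with coefficient one, and the pure privacy term is optimal up to logarithms in every norm. The conversion also preserves data-dependent and logarithmic regret, which gives private versions of the AdaGrad bound and of the fast rate for exp-concave losses.

## 1 Introduction

Given i.i.d. examples $Z=(z_1,\dots,z_T)$ and a convex domain $W\subset\mathbb R^d$, stochastic convex optimization asks us to solve
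$$\min_{x\in W}\ \mathcal L(x)=\mathbb E_z[\ell(x,z)].$$
Without privacy, this reduces to online learning: regret $R(T)$ gives expected suboptimality $R(T)/T$ (Cesa-Bianchi et al., 2004). The reduction takes one subgradient per example, works in every geometry, and loses nothing.

Zhang, Tran and Cutkosky (2022) sought a private counterpart and found one for $H$-smooth losses. Their conversion needs a norm whose square is strongly convex, together with a noise distribution suited to that norm. Its worst-case error grows linearly with $H$. Outside the strongly convex case, it also adds a $1/\sqrt T$ term however good the learner is. They leave the removal of smoothness open.

Other work concerns particular algorithms. The optimal Euclidean rate is $\tilde\Theta(1/\sqrt T+\sqrt d/\epsilon T)$ (Bassily et al., 2019), and one pass attains it for smooth losses (Feldman et al., 2020). For nonsmooth losses, the one-pass bound of Kairouz et al. (2021) is $\tilde O(d^{1/4}/\sqrt{\epsilon T})$, while the optimal-rate method of Carmon et al. (2023) uses up to $\tilde O(T^{4/3})$ subgradients. Choquette-Choo et al. (2024) record the lack of an optimal single-pass method. Asi et al. (2021) and Bassily et al. (2021) study $\ell_p$ norms. Gopi et al. (2023) treat general norms, given a strongly convex regularizer, by sampling from a density built from the whole dataset. They leave near-optimal query complexity open.

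We give a conversion that needs neither smoothness nor any condition on the norm. Let the losses be $G$-Lipschitz, let $W$ have diameter $D$, and suppose regret $R(n)$ is achievable in $n$ rounds. With one subgradient per example, we obtain
$$\mathbb E[\mathcal L(x_T)-\mathcal L(x^*)]\le \frac{R(T)+5GD}{T}+\frac1T\cdot\begin{cases}O(\log T)\cdot R\big(O(d\log^2(dT)/\rho^2)\big)&\text{for R\'enyi privacy,}\\[2pt] O\big(GD\,d\log^3(dT)/\epsilon\big)&\text{for pure privacy.}\end{cases}$$
So Rényi privacy costs logarithmically many extra online games, each of about $d/\rho^2$ rounds. All iterates may be released, and privacy does not rely on convexity.

The theorem also covers regret bounds that depend on additive statistics of the gradients. Sections 3 and 4 apply it to AdaGrad and to Online Newton Step, and Section 5 gives lower bounds. The learner enters through a potential function, not through oracle calls. This function is explicit for follow-the-regularized-leader (FTRL), and it exists for every learner.

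### 1.1 Preliminaries

**Problem setup.** Fix any norm $\|\cdot\|$ with dual $\|\cdot\|_*$, and let $T\ge2$.

**Assumption 1.** $W$ is a convex body (compact and convex, with nonempty interior) that contains $0$ and has diameter at most $D$.

**Assumption 2.** Each $\ell(\cdot,z)$ is convex on $W$, with a measurable choice of subgradient satisfying $\|\nabla\ell(x,z)\|_*\le G$.

Translating and passing to the affine hull puts any compact convex domain in this form. We write $x^*$ for a minimizer of $\mathcal L$.

**Differential privacy.** Two datasets are neighbors if they differ in one entry. A mechanism is $\epsilon$-DP if the probability of each event changes by a factor of at most $e^\epsilon$ between neighbors. We call it *$\rho$-RDP* if its output laws on neighbors have Rényi divergence $D_\alpha\le\alpha\rho^2/2$ for all $\alpha>1$. This implies $(\rho^2/2+\rho\sqrt{2\log(1/\delta)},\delta)$-DP (Bun and Steinke, 2016).

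**Convex geometry.** For a convex body $U\subset\mathbb R^m$, let $h_U(p)=\max_{u\in U}\langle p,u\rangle$. The width $|p|_U=h_U(p)+h_U(-p)$ is a norm. We use three facts.

- **(F1)** Marginals of log-concave functions are log-concave (Prékopa's theorem).
- **(F2)** If $c$ is the centroid of $U$, then $h_{U-c}(p)\ge|p|_U/(m+1)$ (the Minkowski–Radon inequality).
- **(F3)** If $f$ is convex and $f-h_U$ is bounded above, then $f(p+q)\le f(p)+h_U(q)$. To see this, let $k\to\infty$ in $f(p+q)-f(p)\le(f(p+kq)-f(p))/k$.

**Regret guarantees.** In round $t$, a learner predicts $w_t\in W$ and then observes an outcome $o_t=(g_t,x_t)$ in $\mathcal O=\{g:\|g\|_*\le G\}\times W$. It pays $\langle g_t,w_t\rangle$. The component $x_t$ matters only in Section 4.

**Definition 1.** A *regret guarantee* of dimension $m\ge d$ consists of a continuous statistic $S:\mathcal O\to\mathbb R^m$, a convex body $U\subset\mathbb R^m$ containing $0$, and a function $B:U\to[0,\infty]$. A learner *meets* it if, on every outcome sequence,
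$$\sum_{t=1}^T\langle g_t,w_t\rangle\le\sum_{t=1}^T\langle S(o_t),u\rangle+B(u)\qquad\text{for all }u\in U.$$

The main example is *ordinary regret*, where $S(g,x)=g$, $U=W$ and $m=d$. The definition then reads $\mathrm{Regret}_T(u)\le B(u)$. We take learners to be deterministic, since a randomized learner can be replaced by its mean prediction.

Fix $\Gamma\ge GD$ such that $|\langle S(o),u\rangle|\le\Gamma$ for all $o$ and $u$. Every learner meets the guarantee with $B=2T\Gamma$, so by truncating we may assume $B\le2T\Gamma$.

Let $\mathcal S=\mathrm{conv}(S(\mathcal O)\cup-S(\mathcal O))$. Let $R(n)>0$ be any worst-case regret achievable in $n$ rounds with decisions in $U$ and linear losses in $\mathcal S$. For ordinary regret, $R$ is as in the introduction and we take $\Gamma=GD$. Finally, put
$$J=\lfloor\log_2T\rfloor+1,\qquad \iota=\log(16mT).$$

## 2 Differentially Private Online-to-Batch

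Like Zhang et al. (2022), we build on the anytime conversion, which queries gradients at running averages of the predictions. The next two lemmas are proved in Appendix A.

**Lemma 1** (Cutkosky, 2019). *Let $x_0,w_1,\dots,w_T\in W$, $x_t=(tx_{t-1}+w_t)/(t+1)$ and $\bar g_t=\mathbb E_z\nabla\ell(x_t,z)$. Put $r_t=\mathcal L(x^*)-\mathcal L(x_t)-\langle\bar g_t,x^*-x_t\rangle\ge0$. Then*
$$(T+1)(\mathcal L(x_T)-\mathcal L(x^*))\le GD+\sum_{t=1}^T\big(\langle\bar g_t,w_t-x^*\rangle-r_t\big).$$

Following the relaxation and Burkholder methods (Rakhlin et al., 2012; Foster et al., 2018), we next compress the learner's state into one vector.

**Lemma 2.** *If some learner meets $(S,U,B)$, then there are convex functions $\Phi_0,\dots,\Phi_T:\mathbb R^m\to\mathbb R$ and measurable maps $\omega_t:\mathbb R^m\to W$ such that:*

- **(P1)** *each $|\Phi_t-h_U|$ is bounded;*
- **(P2)** *$\Phi_0(0)\le0$, and $\Phi_T(p)\ge\langle p,u\rangle-B(u)$ for all $p$ and all $u\in U$;*
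- **(P3)** *$\langle g,\omega_t(p)\rangle+\Phi_t(p-S(o))\le\Phi_{t-1}(p)$ for all $p$ and all $o=(g,x)\in\mathcal O$.*

Any functions with these properties will do. For example, let $\psi:W\to[0,\Theta]$ be continuous and $1$-strongly convex. FTRL with step size $\eta$ corresponds to
$$\Phi_t(p)=\max_{w\in W}\Big\{\langle p,w\rangle-\frac{\psi(w)}{\eta}\Big\}-\frac{t\eta G^2}{2},\qquad \omega_t=\nabla\Phi_t.$$

Our noise is defined by a second convex function. A regret bound supplies this one too.

**Definition 2.** A convex function $\Psi$ is a *$(b,\kappa)$-smoothing* if $h_U\le\Psi\le h_U+b$ and
$$\Psi(p+\Delta)+\Psi(p-\Delta)-2\Psi(p)\le\kappa\qquad\text{for all }p\in\mathbb R^m,\ \Delta\in2\mathcal S.$$

**Lemma 3.** *For every integer $N\ge1$ there is an $(R(N),8R(N)/N)$-smoothing.*

The proof is in Appendix B. It adapts the martingale renorming idea of Pisier (1975), which Srebro et al. (2011) brought to online learning. In the FTRL example, $\Phi_0+\Theta/\eta$ is an explicit $(\Theta/\eta,4\eta G^2)$-smoothing for any $\eta>0$.

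Algorithm 1 stores $-\sum_tS(o_t)$, up to a random offset, as the sum of $J+1$ registers. The learner reads only register $0$. Adjacent registers are redrawn with their sum held fixed, on the dyadic schedule of tree aggregation (Dwork et al., 2010; Chan et al., 2011). Each draw is an exponential mechanism (McSherry and Talwar, 2007). The step resembles the momentum-conserving thermostat of Lowe (1999).

---

**Algorithm 1: Private Online-to-Batch by Resplitting**

**Input:** $(\Phi_t,\omega_t)$ satisfying (P1)–(P3), a $(b,\kappa)$-smoothing $\Psi$, a temperature $\tau>0$, and a dataset $Z$.

**Initialize:** Independently draw $x_0$ uniformly from $W$ and $p_0,\dots,p_J$ uniformly from $Q=\{p:|p|_U\le\tau m\}$.

**For** $t=1,\dots,T$:

1. Set $w_t=\omega_t(p_0)$ and release $x_t=(tx_{t-1}+w_t)/(t+1)$.
2. Compute $g_t=\nabla\ell(x_t,z_t)$, put $o_t=(g_t,x_t)$, and set $p_0\leftarrow p_0-S(o_t)$.
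3. For $j=0,1,\dots$, as long as $2^j$ divides $t$, call Resplit$(j)$.

**Function** Resplit$(j)$:

1. Let $s=p_j+p_{j+1}$. Let $\Phi=\Phi_t$ if $j=0$, and $\Phi=\Psi$ otherwise.
2. Draw $q$ from the density $P_s(q)\propto\exp\big(-[\Phi(q)+\Psi(s-q)]/\tau\big)$.
3. Set $(p_j,p_{j+1})\leftarrow(q,s-q)$.

---

The density $P_s$ is well defined because $\Phi(q)+\Psi(s-q)-|q|_U$ is bounded in $q$. There are fewer than $2T$ calls to Resplit.

**Convergence.** Without smoothness, gradients can react sharply to the noise in the predictions, and the resulting errors may accumulate. We control this with a different property of the anytime conversion than its stability. Once the data are fixed, $g_t$ depends on the past only through $x_t$. Steps 1 and 2 are therefore shears, after rescaling $x_t$, and they preserve volume whatever the losses are. Step 3 preserves a Gibbs measure.

These are the conditions behind Jarzynski's (1997) work identity and annealed importance sampling (Neal, 2001). The same argument bounds the excess regret by a single volume ratio, with no sum over rounds.

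**Theorem 4.** *Fix any dataset and define the excess regret*
$$Y=\sum_{t=1}^T\langle g_t,w_t\rangle-\inf_{u\in U}\Big\{\sum_{t=1}^T\langle S(o_t),u\rangle+B(u)\Big\}.$$
*Then Algorithm 1 satisfies*
$$\tau\log\mathbb E\,e^{Y/\tau}\le Jb+4\Gamma+3\tau Jm\iota.$$

The proof is in Appendix A.

**Privacy.** Suppose all draws $q$ are published. Changing one example then changes only one register. The discrepancy moves up through the registers and affects at most two draws per level. Appendix B turns this into the following theorem.

**Theorem 5.** *The sequence $(x_0,\dots,x_T)$ is both $(8J\Gamma/\tau)$-DP and $\sqrt{4J\kappa/\tau}$-RDP. Neither convexity of $\ell$ nor independence of the examples is needed.*

**Main Result.** It remains to choose $\Psi$ and $\tau$.

**Theorem 6.** *Suppose Assumptions 1 and 2 hold and some learner meets $(S,U,B)$. Algorithm 1 can be tuned so that its whole sequence of iterates is*

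- *(a) $\rho$-RDP, with $\Pi=2J\,R\big(\lceil96Jm\iota/\rho^2\rceil\big)+4\Gamma$, or*
- *(b) $\epsilon$-DP, with $\Pi=24\,\Gamma J^2m\iota/\epsilon+4\Gamma$,*

*and in either case*
$$(T+1)\,\mathbb E[\mathcal L(x_T)-\mathcal L(x^*)]\le\mathbb E\Big[\inf_{u\in U}\Big\{\sum_t\langle S(o_t),u\rangle+B(u)\Big\}-\sum_t\big(\langle g_t,x^*\rangle+r_t\big)\Big]+\Pi+GD.\tag{1}$$
*In particular, an ordinary bound $\mathrm{Regret}_T(u)\le B(u)$ gives*
$$\mathbb E[\mathcal L(x_T)-\mathcal L(x^*)]\le\frac{B(x^*)+\Pi+GD}{T+1}.\tag{2}$$

**Remark 7.** FTRL achieves $R(n)=G\sqrt{2\Theta n}$, and strong convexity gives $D^2\le8\Theta$. For $\rho\le1$, inequality (2) becomes
$$\mathbb E[\mathcal L(x_T)-\mathcal L(x^*)]\le G\sqrt{\frac{2\Theta}{T}}+O\Big(\frac{G\sqrt{\Theta d}\,\log^2(dT)}{\rho T}\Big).$$
This is the general-norm rate of Gopi et al. (2023), up to logarithms in the second term, using only $T$ subgradients. For unit $\ell_p$ and Schatten-$p$ balls with $p\le2$, including the nuclear norm ball, one can take $\Theta=O(\log 2d)$. For unit $\ell_p$ balls with $p\ge2$, one can take $\Theta=d^{1-2/p}/2$. If $\|\cdot\|^2$ is $\lambda$-strongly convex, as Zhang et al. (2022) assume, then $\Theta=D^2/\lambda$ works.

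**Remark 8.** Markov's inequality in Theorem 4 and the Azuma–Hoeffding inequality in Lemma 1 give a tail bound. With probability $1-\delta$, the suboptimality is at most the right side of (2) with $\tau\log(2/\delta)+GD\sqrt{2T\log(2/\delta)}$ added to the numerator.

*Proof of Theorem 6.* For (a), let $N=\lceil96Jm\iota/\rho^2\rceil$. Take $\Psi$ from Lemma 3 and set $\tau=4J\kappa/\rho^2=32JR(N)/(N\rho^2)$. Then $Jb=JR(N)$ and $3\tau Jm\iota\le JR(N)$.

For (b), take $\Psi=h_U$, which is a $(0,4\Gamma)$-smoothing, and set $\tau=8J\Gamma/\epsilon$.

In both cases Theorem 5 gives privacy. Theorem 4 and Jensen's inequality give $\mathbb EY\le\Pi$ for every dataset, and hence for a random one. Since $(w_t,x_t)$ is independent of $z_t$,
$$\mathbb E\langle\bar g_t,w_t-x^*\rangle=\mathbb E\langle g_t,w_t-x^*\rangle.$$
Lemma 1 now gives (1). For (2), choose $u=x^*$ and use $r_t\ge0$. ∎

## 3 The Adaptive Case

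Inequality (2) already transfers comparator-dependent bounds. A parameter-free learner with $B(u)=\tilde O(G\|u\|\sqrt T+GD)$ gives the leading term $\tilde O(G\|x^*\|/\sqrt T)$.

Gradient-dependent bounds transfer by enlarging the statistic. We illustrate this with diagonal AdaGrad.

**Theorem 9.** *Suppose Assumptions 1 and 2 hold in the Euclidean norm, $W\subseteq[-1,1]^d$, and $\rho\le1$. There is a $\rho$-RDP instance of Algorithm 1 with*
$$\mathbb E[\mathcal L(x_T)-\mathcal L(x^*)]\le\frac{2\sqrt2}{T}\,\mathbb E\sum_{i=1}^d\sqrt{\sum_{t=1}^Tg_{t,i}^2}+O\Big(\frac{Gd\log^2(dT)}{\rho T}\Big).$$

**Remark 10.** The $g_t$ are the raw subgradients, so the first term keeps the full benefit of sparsity. On the cube with $T\ge d/\rho$, Theorem 13(b) shows that worst-case error of order $Gd/\rho T$ is unavoidable.

*Proof.* Let $V_i=\sum_tg_{t,i}^2$. On a domain of $\ell_\infty$-diameter at most $2$, AdaGrad has regret at most $\sum_i2\sqrt{2V_i}$ (Duchi et al., 2011). For every $a_i>0$ we have $2\sqrt{2V_i}\le a_iV_i/G+2G/a_i$. So AdaGrad meets the guarantee
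$$S(g,x)=\big(g,\,(g_i^2/G)_{i\le d}\big),\qquad U=W\times[0,1]^d,\qquad B(u,a)=\sum_i2G/a_i.$$

Here $m=2d$ and $\|S\|_2\le\sqrt2G$, and $U$ lies in the Euclidean ball of radius $\sqrt{2d}$. We may therefore take $\Gamma=2G\sqrt d$, and online gradient descent gives $R(n)=2G\sqrt{dn}$. Hence $\Pi=O(Gd\log^2(dT)/\rho)$.

In (1), choose the comparator $(x^*,a)$ with $a_i=\min\{1,G\sqrt{2/V_i}\}$. This is allowed because the infimum is inside the expectation. It gives $a_iV_i/G+2G/a_i\le2\sqrt{2V_i}+2G$, and summing over $i$ finishes the proof. ∎

## 4 The Exp-concave Case

Since the conversion adds no $1/\sqrt T$ term, logarithmic regret yields a fast private rate.

**Theorem 11.** *Suppose Assumptions 1 and 2 hold in the Euclidean norm, every $e^{-\mu\ell(\cdot,z)}$ is concave for some fixed $\mu>0$, and $\rho\le1$. There is a $\rho$-RDP instance of Algorithm 1 with*
$$\mathbb E[\mathcal L(x_T)-\mathcal L(x^*)]=O\Big(\frac{(1/\mu+GD)\,d\log T}{T}+\frac{GD\,d\log^2(dT)}{\rho T}\Big).$$

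**Remark 12.** For constant $\rho$, this is the non-private rate of Online Newton Step up to logarithms. Neither smoothness nor strong convexity is assumed.

*Proof.* Put $\gamma=\frac12\min\{\mu,1/(4GD)\}$. We use two results of Hazan et al. (2007). First, for $g=\nabla\ell(x,z)$ and $u\in W$,
$$\ell(u,z)\ge\ell(x,z)+\langle g,u-x\rangle+\tfrac\gamma2\langle g,u-x\rangle^2.\tag{3}$$
Their proof uses only the tangent inequality for the concave function $e^{-2\gamma\ell}$, so it applies to subgradients. Second, Online Newton Step has regret $O((1/\mu'+G'D)\,d\log T)$ on $\mu'$-exp-concave, $G'$-Lipschitz losses.

Run that learner on
$$f_t(w)=\langle g_t,w\rangle+\tfrac\gamma2\langle g_t,w-x_t\rangle^2.$$
On $W$, the gradient of $f_t$ is $g_t$ times a number in $[7/8,9/8]$, and its Hessian is $\gamma g_tg_t^\top$. So $f_t$ is $2G$-Lipschitz and $(\gamma/2)$-exp-concave. Since $\langle g_t,w_t\rangle\le f_t(w_t)$,
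$$\sum_t\langle g_t,w_t\rangle\le\sum_tf_t(u)+B_0\quad\text{for all }u\in W,\qquad B_0=O(d\log T/\gamma).$$

To write this as a regret guarantee, let $\tilde u=(u/D,1)$ and $a=(Dg,-\langle g,x\rangle)$, and define
$$\phi(u)=(u/D,\ \tilde u\tilde u^\top),\qquad S(g,x)=(Dg,\ \tfrac\gamma2aa^\top).$$
Then $f_t(u)=\langle S(o_t),\phi(u)\rangle$ in dimension $m=d+(d+1)^2$, with $\|\phi(u)\|_2\le3$ and $\|S\|_2\le2GD$.

Let $U$ be the Euclidean ball of radius $3$. Set $B=B_0$ on $\phi(W)$ and $B=\infty$ elsewhere. We may take $\Gamma=6GD$ and $R(n)=6GD\sqrt n$, so $\Pi=O(GD\,d\log^2(dT)/\rho)$.

By (3), $\mathbb Er_t\ge\frac\gamma2\mathbb E\langle g_t,x^*-x_t\rangle^2$. With the comparator $\phi(x^*)$, the expectation on the right of (1) is therefore at most $B_0$. ∎

## 5 Lower Bounds

The following bounds use standard packing and coupling arguments, in the style of Hardt and Talwar (2010). Appendix C proves them in the form we need.

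**Theorem 13.** *Let $W$ be the unit ball of $\|\cdot\|$, let $G=1$, and let $\epsilon,\rho\le1$. The worst-case expected suboptimality of any private algorithm, with any number of passes, satisfies the following.*

*(a) In every norm, it is $\Omega(\min\{1,d/\epsilon T\})$ under $\epsilon$-DP and $\Omega(\min\{1,\sqrt d/\rho T\})$ under $\rho$-RDP.*

*(b) In $\ell_p$ with $2\le p\le\infty$ and $T\ge d/\rho$, it is at least $d^{1-1/p}/(8\rho T)$ under $\rho$-RDP, even if every gradient is zero or a signed basis vector.*

Thus, up to logarithms, the pure privacy term of Theorem 6 is optimal in every norm. The Rényi term is optimal for $\ell_p$ and Schatten-$p$ balls with $p\le2$, and for all $\ell_p$ balls once $T\ge d/\rho$.

## 6 Conclusion

Every regret guarantee in the sense of Definition 1 has a private one-pass counterpart, at an additive cost of $\tilde O(1/T)$ for fixed geometry and privacy level. The conversion holds in every norm and does not need smooth losses.

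**Limitations:** Our efficiency claim concerns subgradient evaluations, and the theorems assume exact draws. The potentials built in Lemmas 2 and 3 may be expensive to compute. With explicit potentials, as for FTRL, each draw is a log-concave sampling problem. A total variation error $\zeta$ per draw changes the output law by $O(T\zeta)$, which $(\epsilon,\delta)$-DP can absorb.

We do not show that the Rényi term is optimal in every geometry. For smooth losses, Zhang et al. (2022) have one fewer logarithm, allow optimistic hints, and obtain a privacy term that adapts to $\|x^*\|$. Our conversion does not recover these refinements.

## A Proofs for Convergence (Section 2)

*Proof of Lemma 1.* Since $w_t-x_t=t(x_t-x_{t-1})$, convexity gives $t(\mathcal L(x_t)-\mathcal L(x_{t-1}))\le\langle\bar g_t,w_t-x_t\rangle$. Writing $e_t=\mathcal L(x_t)-\mathcal L(x^*)$, we get
$$(t+1)e_t-te_{t-1}\le\langle\bar g_t,w_t-x_t\rangle+e_t=\langle\bar g_t,w_t-x^*\rangle-r_t.$$
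Sum over $t$ and use $e_0\le GD$. ∎

*Proof of Lemma 2.* Define $\Phi_T(p)=\sup_{u\in U}\{\langle p,u\rangle-B(u)\}$ and, going backwards,
$$F_t(w,p)=\max_{o=(g,x)\in\mathcal O}\{\langle g,w\rangle+\Phi_t(p-S(o))\},\qquad\Phi_{t-1}(p)=\min_{w\in W}F_t(w,p).$$
If $\Phi_t$ is finite and convex, then $F_t$ is finite and jointly convex, so $\Phi_{t-1}$ is finite and convex. We have $|\Phi_T-h_U|\le2T\Gamma$, and each step increases this bound by at most $2\Gamma$. This proves (P1).

Let $\omega_t(p)$ be the minimizer of least Euclidean norm. It is measurable, being the pointwise limit as $k\to\infty$ of the minimizers of $F_t(w,p)+\|w\|_2^2/k$, which are continuous in $p$. Then (P3) holds by definition.

For (P2), answer each prediction $w_t$ of the given learner with an outcome attaining $F_t(w_t,-\sum_{i<t}S(o_i))$. Telescoping gives
$$\Phi_0(0)\le\sum_t\langle g_t,w_t\rangle+\Phi_T\Big(-\sum_tS(o_t)\Big).$$
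The right side is at most $0$ because the learner meets the guarantee. ∎

*Proof of Theorem 4.* Put $y_t=(t+1)x_t$, so that $y_t=y_{t-1}+w_t$. Let $\xi_t=(y_t,p_0,\dots,p_J)$ be the state after round $t$. On $\mathbb R^d\times(\mathbb R^m)^{J+1}$, define an energy and an unnormalized measure by
$$E_t(\xi)=\Phi_t(p_0)+\sum_{j=1}^J\Psi(p_j),\qquad\pi_t(d\xi)=e^{-E_t(\xi)/\tau}\,d\xi.$$
Write $\Lambda_t=\sum_{i\le t}\langle g_i,w_i\rangle$.

**Step 1: one round.** The dataset is fixed, so $o_t=\chi_t(y_t)$ for a fixed measurable map $\chi_t:\mathbb R^d\to\mathcal O$, which we take to be constant outside $(t+1)W$. The first two steps of the round apply a map $A_t$, the composition of
$$y\leftarrow y+\omega_t(p_0)\qquad\text{and then}\qquad p_0\leftarrow p_0-S(\chi_t(y)).$$
Each of these translates one block of coordinates by a measurable function of another. By Tonelli's theorem, $A_t$ preserves Lebesgue measure. By (P3),
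$$\langle g_t,w_t\rangle\le E_{t-1}(\xi_{t-1})-E_t(A_t\xi_{t-1}).\tag{4}$$

Let $K_t$ be the Markov kernel of the Resplit calls in round $t$. The change of variables $(p_j,p_{j+1})\mapsto(q,s)=(p_j,p_j+p_{j+1})$ has unit Jacobian. With $s$ and all other coordinates fixed, the density of $\pi_t$ is proportional to $P_s(q)$. Each call therefore preserves $\pi_t$, and so
$$\int K_tf\,d\pi_t=\int f\,d\pi_t\qquad\text{for all measurable }f\ge0.\tag{5}$$

**Step 2: all rounds.** We claim that for every $t$ and every measurable $f\ge0$,
$$\mathbb E\big[e^{\Lambda_t/\tau}f(\xi_t)\big]\le C\int f\,d\pi_t,\qquad C=\frac{e^{(J+1)m+Jb/\tau}}{\mathrm{vol}(W)\,\mathrm{vol}(Q)^{J+1}}.\tag{6}$$

Since $0\in U$, every $p\in Q$ satisfies $|\langle p,u\rangle|\le\tau m$ for all $u\in U$. Also $\Phi_0\le h_U$ by (P1), (P2) and (F3). So $E_0\le(J+1)\tau m+Jb$ on $W\times Q^{J+1}$. The density of $\xi_0$ is therefore at most $Ce^{-E_0/\tau}$, which proves (6) for $t=0$.

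For $t\ge1$, apply (4), the induction hypothesis, volume preservation and (5), in that order:
$$\begin{aligned}\mathbb E\big[e^{\Lambda_t/\tau}f(\xi_t)\big]&\le\mathbb E\Big[e^{\Lambda_{t-1}/\tau}\,e^{(E_{t-1}(\xi_{t-1})-E_t(A_t\xi_{t-1}))/\tau}\,(K_tf)(A_t\xi_{t-1})\Big]\\&\le C\int e^{-E_t(A_t\xi)/\tau}(K_tf)(A_t\xi)\,d\xi\\&=C\int K_tf\,d\pi_t=C\int f\,d\pi_t.\end{aligned}$$

**Step 3: the comparator.** Let $c$ be the centroid of $U$ and let $\theta=1/T$. Fix $u\in U$ and put $u_\theta=(1-\theta)u+\theta c\in U$.

By (P2), $\Phi_T(p)$ is at least both $\langle p,u\rangle-B(u)$ and $h_U(p)-2T\Gamma$. Likewise, $\Psi(p)$ is at least both $\langle p,u\rangle$ and $h_U(p)$. Average each pair of bounds with weights $1-\theta$ and $\theta$, and use $B\ge0$. For the final registers this gives
$$E_T(\xi_T)\ge\Big\langle\sum_jp_j,u_\theta\Big\rangle+\theta\sum_jh_{U-c}(p_j)-B(u)-2\Gamma.$$

Resplit conserves the sum of the registers. The final sum is thus the initial sum minus $\sum_tS(o_t)$, and
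$$\Big\langle\sum_jp_j,u_\theta\Big\rangle\ge-(J+1)\tau m-\sum_t\langle S(o_t),u\rangle-2\Gamma.$$
Combining these bounds and optimizing over $u$, we find that on every run
$$Y\le\Lambda_T+E_T(\xi_T)-\theta\sum_jh_{U-c}(p_j)+(J+1)\tau m+4\Gamma.\tag{7}$$

**Step 4: the volume ratio.** Apply (6) at $t=T$ with
$$f(\xi)=\mathbf 1\{y\in(T+1)W\}\,\exp\Big(\frac{E_T(\xi)-\theta\sum_jh_{U-c}(p_j)}{\tau}\Big).$$
The indicator equals one on every run, so (7) gives
$$\mathbb Ee^{Y/\tau}\le e^{2(J+1)m+(Jb+4\Gamma)/\tau}\,(T+1)^d\left(\frac{\int e^{-\theta h_{U-c}(p)/\tau}\,dp}{\mathrm{vol}(Q)}\right)^{J+1}.$$
Now use (F2) and the identity $\int e^{-|p|_U}dp=m!\,\mathrm{vol}\{|p|_U\le1\}$. The ratio in parentheses is at most
$$\frac{m!\,((m+1)T\tau)^m}{(\tau m)^m}\le((m+1)T)^m.$$
Finally, $e^2(m+1)T\le16mT$ and $d\le m$. Hence
$$\log\mathbb Ee^{Y/\tau}\le\frac{Jb+4\Gamma}{\tau}+(J+2)m\iota,$$
and $J+2\le3J$ completes the proof. ∎

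## B Proofs for Privacy (Section 2)

### B.1 Smoothing from Regret

*Proof of Lemma 3.* Define
$$H_0=h_U,\qquad H_{k+1}(p)=\max_{s\in\mathcal S}\tfrac12\big(H_k(p+s)+H_k(p-s)\big).$$
By induction, each $H_k$ is convex and satisfies $H_k(p+q)\le H_k(q)+h_U(p)$. Taking $s=0$ shows that $H_{k+1}\ge H_k$.

Unrolling the recursion gives $H_N(0)=\mathbb E\,h_U(-\sum_{i\le N}\sigma_is_i)$, where the $\sigma_i$ are independent uniform signs and $s_i\in\mathcal S$ depends only on $\sigma_1,\dots,\sigma_{i-1}$. Against the losses $\sigma_is_i$, every learner has expected loss zero, and hence expected regret $H_N(0)$. So $H_N(0)\le R(N)$, and
$$h_U\le H_k\le h_U+R(N)\qquad\text{for all }k\le N.$$

Let $\Psi=\frac1N\sum_{k=0}^{N-1}H_k$, which obeys the same bounds. For $s\in\mathcal S$, the second difference $\delta_s(p)=\Psi(p+s)+\Psi(p-s)-2\Psi(p)$ satisfies
$$\delta_s(p)\le\frac2N\sum_{k=0}^{N-1}\big(H_{k+1}(p)-H_k(p)\big)\le\frac{2R(N)}N.$$
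The identity $\delta_{2s}(p)=\delta_s(p+s)+2\delta_s(p)+\delta_s(p-s)$ finishes the proof. ∎

### B.2 A Single Resplit

Smoothness of a potential also underlies the generalized Gaussian mechanism of Bassily et al. (2021). Here the normalizing constant depends on the data, and we control it with Prékopa's theorem.

**Lemma 14.** *For $\Delta\in2\mathcal S$ and $\alpha>1$,*
$$\big|\log(P_{s+\Delta}/P_s)\big|\le4\Gamma/\tau\qquad\text{and}\qquad D_\alpha(P_{s+\Delta}\|P_s)\le\alpha\kappa/\tau.$$

*Proof.* Let $I(s)=\int e^{-[\Phi(q)+\Psi(s-q)]/\tau}dq$. By (F3), $|\Psi(v+\Delta)-\Psi(v)|\le2\Gamma$ for all $v$. Replacing $s$ by $s+\Delta$ thus changes both the integrand and $I$ by a factor of at most $e^{2\Gamma/\tau}$. This proves the first claim.

For the second, let $k\ge2$ be an integer and put $a_i=\Psi(s-q+i\Delta)$. Definition 2 gives $a_{i+1}-a_i\le a_1-a_0+i\kappa$. Summing over $0\le i<k$ yields
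$$ka_1-(k-1)a_0\ge a_k-\tbinom k2\kappa.$$
Therefore
$$\int P_{s+\Delta}^kP_s^{1-k}\,dq\le e^{\binom k2\kappa/\tau}\,\frac{I(s+k\Delta)\,I(s)^{k-1}}{I(s+\Delta)^k}.$$
The integrand defining $I$ is jointly log-concave in $(q,s)$. By (F1), $I$ is log-concave, so the last fraction is at most $1$. Thus $D_k\le k\kappa/(2\tau)$. For real $\alpha>1$, use $D_\alpha\le D_{\lceil\alpha\rceil}$ and $\lceil\alpha\rceil\le2\alpha$. ∎

### B.3 Algorithm 1 is Private

*Proof of Theorem 5.* Let the *transcript* consist of the initial state and all draws $q$, in order. Every round calls Resplit$(0)$, and later calls in that round leave $p_0$ alone. So the value of $p_0$ at the start of each round is part of the transcript. The transcript therefore determines every $w_t$ and $x_t$, and it suffices to show that it is private.

Take neighbors that differ in entry $i$, and run both executions with the same transcript. They have the same $x_t$ for every $t$, and hence the same $o_t$ for $t\ne i$. After the subtraction in round $i$, their registers agree except for $p_0$, which differs by some $\Delta\in2\mathcal S$. Call this register *marked*.

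Consider a later call to Resplit$(j)$. If neither register $j$ nor register $j+1$ is marked, both executions use the same $s$, so the draw has the same conditional law. Otherwise their values of $s$ differ by $\Delta$, and we call the draw *affected*. After an affected draw, $p_j=q$ in both executions. The difference $\Delta$ then sits in register $j+1$, which becomes the marked one. The position of the mark depends only on $i$ and the schedule, and it never decreases.

Calls at level $j$ occur at the multiples of $2^j$. Of any two consecutive such calls, one is followed immediately by a call at level $j+1$. So, right after the second affected draw at level $j$ at the latest, the mark moves to register $j+2$, beyond the reach of level $j$. Each of the levels $0,\dots,J-1$ thus has at most two affected draws.

The likelihood ratio of the transcript is the product of the conditional ratios of these at most $2J$ draws. By Lemma 14, its logarithm is at most $8J\Gamma/\tau$ in absolute value. Integrating out the draws from last to first and using the second part of Lemma 14 gives $D_\alpha\le2J\alpha\kappa/\tau$. ∎

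## C Proofs for the Lower Bounds (Section 5)

*Proof of Theorem 13(a).* By volume, a maximal $1/4$-separated subset of $W$ has at least $4^d$ points. For $v$ in this set, let an example have loss $\|x-v\|$ with probability $\beta$ and loss zero otherwise. The suboptimality of $x$ is then $\beta\|x-v\|$.

Compare the output law with the law on the all-zero dataset. If $k$ examples are nonzero, group privacy bounds the KL divergence by $k\epsilon$ under $\epsilon$-DP, and by $k^2\rho^2/2$ under $\rho$-RDP (Bun and Steinke, 2016). Here $\mathbb Ek=\beta T$ and $\mathbb Ek^2\le\beta T+\beta^2T^2$.

Take $\beta=\min\{1,d/(4\epsilon T)\}$ in the first case and $\beta=\min\{1,\sqrt d/(4\rho T)\}$ in the second. By convexity, the KL divergence is at most $d/4$. For uniform $v$, Fano's inequality then bounds the probability of identifying $v$ by
$$\frac{d/4+\log2}{d\log4}<0.7.$$
An output within distance less than $1/8$ of $v$ identifies it. So the expected suboptimality is at least $0.3\beta/8$. ∎

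*Proof of Theorem 13(b).* Draw $v$ uniformly from $\{\pm1\}^d$. With probability $d/(\rho T)$, an example has loss $-v_ix_i$ for a uniformly random coordinate $i$. Otherwise its loss is zero. The suboptimality of $x$ is
$$\frac{d^{1-1/p}-\langle v,x\rangle}{\rho T}.$$

Under the natural coupling, flipping $v_i$ changes $1/\rho$ examples in expectation. By Pinsker's inequality, each change moves the output law by at most $\rho/2$ in total variation. Hence the output satisfies $\Pr(v_ix_i>0)\le3/4$.

Hölder's inequality gives $\langle v,x\rangle\le|\{i:v_ix_i>0\}|^{1-1/p}$, and Jensen's inequality then gives $\mathbb E\langle v,x\rangle\le(3d/4)^{1-1/p}$. Since $1-(3/4)^{1-1/p}\ge1-\sqrt{3/4}>1/8$, the claim follows. ∎
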